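# HAAR NULL SETS AND THE INTERIOR ASSUMPTION IN VECTOR OPTIMISATION WITH SET-VALUED MAPS

Claude

*Autonomous unpublished manuscript*

Huang's alternative theorem for nearly semiconvexlike set-valued maps assumes that the image of the map, augmented by the ordering cone, has an interior point. Working in separable Banach spaces, we ask whether it suffices that the attainable right-hand sides of the generalised inequality constraint do not form a Haar null set. For maps whose augmented image is a countable union of weakly closed sets, it suffices exactly when the space of that constraint is reflexive. With norm closed sets instead, it suffices exactly when that space is finite dimensional. The same two conditions decide whether weak E-minimisers have multipliers for almost every right-hand side. Our counterexamples have convex images. The positive results rest on a Steinhaus type sum theorem for weakly closed sets.

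## 1. INTRODUCTION

Multiplier rules for problems with equality constraints in infinite dimensional spaces need a regularity condition, because the cone describing such constraints has no interior. Huang [7] treated a set-valued map $J=(G,H)$ with values in $Z\times W$, where only the cone of $Z$ has to be solid. He proved a Farkas-Minkowski type alternative theorem when $J$ is nearly semiconvexlike and $J(D)+Z_+\times W_+$ has an interior point, and he deduced optimality conditions for weak E-minimisers. For convex problems one can also work with quasi-relative interiors [4], under additional conditions on the position of the origin.

It is natural to try a condition of measure instead. In a separable Banach space the role of Lebesgue null sets is played by Christensen's Haar null sets [5]. For *closed convex* sets their relation to interior points is well understood. Matoušková [11] proved that, in a reflexive space, such a set is either Haar null or has an interior point. Matoušková and Stegall [12] showed that this fails in every nonreflexive space, and Ravasini [15, 16] characterised the closed convex Haar null sets of arbitrary separable Banach spaces.

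The sets in Huang's theorem need be neither closed nor convex, and an interior point of their closure is not enough. They are stable under one operation $(a,b)\mapsto\alpha a+(1-\alpha)b$, so a theorem about sums is needed. However, in infinite dimensions the sum of two non-Haar-null sets can have empty interior [2, Proposition 7.10]; see also [13]. Banakh [1] obtained a weaker conclusion than an interior point in countable products of locally compact abelian groups. Banakh and Jabłońska [3] proved continuity theorems for midconvex functions bounded above on non-Haar-null sets, but there the domain is assumed to be open.

In this paper we determine when the interior assumption can be replaced by the assumption that $H(D)+W_+$ is not Haar null. For separable Banach spaces the answer is as follows.

* For maps whose augmented image is a countable union of weakly closed sets, the replacement is valid if and only if $W$ is reflexive.
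* For maps whose augmented image is a countable union of closed sets, it is valid if and only if $W$ is finite dimensional.

In the positive cases the interior point exists automatically, and multipliers exist for almost every right-hand side. This follows from a sum theorem: in a separable dual space, a weak\* closed set and a Borel set, neither of them Haar null, have a sum with nonempty interior. Matoušková's theorem is the special case of two equal closed convex summands in a reflexive space.

In the negative cases we construct problems with convex image for which the right-hand sides without multipliers include a translate of every compact set. One construction also shows that Matoušková's theorem fails for convex $F_\sigma$ sets, even in Hilbert space.

The paper is organised as follows. Section 2 collects notation and known lemmas. Section 3 contains the sum theorem and the two constructions. Section 4 treats the alternative theorem, and Section 5 treats weak E-minimisers.

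## 2. NOTATIONS AND PRELIMINARIES

Let $Y,Z,W$ be real separable Banach spaces, and write $O$ for the null element of any space. They carry pointed convex cones $Y_+,Z_+,W_+$ containing $O$, of which the first two have nonempty interior. The choice $W_+=\{O\}$ gives equality constraints. Put $U=Z\times W$ and $U_+=Z_+\times W_+$, and write $U_+^*$ for the dual cone. An inequality involving a set of reals is required of all its elements. We write $R_+=[0,\infty)$. Unless stated otherwise, topological terms refer to the norm.

Let $D$ be a nonempty set, let $G:D\to2^Z$ and $H:D\to2^W$ have nonempty values, and put $J(x)=G(x)\times H(x)$. Define
$$N_J=J(D)+U_+,\qquad M_J=J(D)+(\operatorname{int}Z_+)\times W_+ .$$
We call $N_J$ the augmented image of $J$. Since
$$N_J+(\operatorname{int}Z_+)\times\{O\}\subset M_J\subset N_J,\tag{1}$$
the two sets have the same closure.

**Definition 1:** (See [7].) A set $B$ is *nearly convex* if $\alpha B+(1-\alpha)B\subset B$ for some $\alpha\in(0,1)$. The map $J$ is *nearly semiconvexlike* if, for some $u\in\operatorname{int}Z_+$ and $\alpha\in(0,1)$,
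$$\varepsilon(u,O)+\alpha J(x_1)+(1-\alpha)J(x_2)\subset N_J,\qquad\forall x_1,x_2\in D,\ \forall\varepsilon>0.$$

**Lemma 1.** (See [7, Proposition 5 and Lemma 2].)

(i) *$J$ is nearly semiconvexlike if and only if $M_J$ is nearly convex.*

(ii) *If $B$ is nearly convex and $\operatorname{int}B\ne\emptyset$, then $t\operatorname{int}B+(1-t)\operatorname{cl}B\subset\operatorname{int}B$ for $0<t<1$. In particular, $\operatorname{int}B$ is convex and dense in $\operatorname{cl}B$.*

**Definition 2:** The map $J$ is *$\sigma$-closed* if $N_J$ is a countable union of closed sets. It is *weakly $\sigma$-closed* if $N_J$ is a countable union of weakly closed sets.

For example, suppose that $D$ lies in a reflexive space and that $\{(x,p)\mid x\in D,\ p\in J(x)+U_+\}$ is weakly closed. By weak compactness of balls, the part of this set with $\|x\|\le n$ has a weakly closed projection on $U$. So $J$ is weakly $\sigma$-closed.

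**Definition 3:** A Borel set $A$ is *Haar null* if some Borel probability measure vanishes on all translates of $A$. Subsets of such sets are also called Haar null.

Countable unions of Haar null sets are Haar null, and nonempty open sets are not [5]. A set containing a translate of every compact set is not Haar null, because every Borel probability measure charges a compact set. If $A\subset W$ is Haar null, so is $Z\times A\subset U$.

The next lemma is a form of Matoušková's characterisation of Haar null sets [10]. We include a proof.

**Lemma 2.** *Let $A\subset W$ be a Borel set which is not Haar null. There is $\delta>0$ such that every Borel probability measure $\nu$ on $\{y\mid\|y\|\le\delta\}$ satisfies $\nu(A-x)>1/2$ for some $x\in W$.*

**Proof:** Otherwise there are independent random vectors $\eta_k$ with $\|\eta_k\|\le2^{-k}$ and $\Pr(x+\eta_k\in A)\le1/2$ for all $x$. As $A$ is not Haar null, the event $\Gamma=\{x+\sum_k\eta_k\in A\}$ has positive probability for some $x$. Integrating first over $\eta_{k+1}$ gives $\Pr(\Gamma\mid\eta_1,\dots,\eta_k)\le1/2$ almost surely. By the martingale convergence theorem these conditional probabilities tend to $1$ almost everywhere on $\Gamma$, a contradiction. ∎

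We also need the following standard fact.

**Lemma 3.** *The boundary of a nonempty open convex set $\Omega\subset U$ is Haar null.*

**Proof:** The boundary is covered by the Borel sets $B_d=\partial\Omega\cap(\Omega-d)$, where $d$ runs through a countable dense set. If $b\in B_d$, then $b+td\in\Omega$ for $0<t\le1$. Hence each line parallel to $d$ meets $B_d$ in a countable set. The uniform measure on the segment $[O,d]$ therefore vanishes on all translates of $B_d$. ∎

## 3. SUMS OF WEAKLY CLOSED SETS AND TWO CONVEX CONES

**Theorem 1.** *Suppose that the separable space $W$ is the dual of a Banach space. Let $A\subset W$ be weak\* closed, let $B\subset W$ be Borel, and suppose that neither is Haar null. Then $\operatorname{int}(A+B)\neq\emptyset$.*

**Proof:** After intersecting $A$ with a large closed ball, we may assume that $A$ is weak\* compact. Choose $\delta$ so that Lemma 2 holds for both $A$ and $B$, and let $\Delta$ be the closed ball of radius $\delta$ about $O$. The set $L=A-\Delta$ is weak\* compact.

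We first find a probability measure $\pi$ on $L$ such that
$$\pi(A-y)\ge1/2,\qquad\forall y\in\Delta.\tag{2}$$
The argument is the one behind Kelley's intersection numbers [9].

Let $\Phi\subset\Delta$ be finite and nonempty. Consider the game in which one player chooses $x\in L$, the other chooses $y\in\Phi$, and the first receives $1$ if $x+y\in A$ and $0$ otherwise. Only the set $\Phi\cap(A-x)$ matters, so this is a finite matrix game. By Lemma 2, every mixed strategy of the second player has a reply $x$ with payoff greater than $1/2$, and this $x$ necessarily lies in $L$. The minimax theorem gives a finitely supported probability measure on $L$ which satisfies (2) for all $y\in\Phi$.

The Radon probability measures on the weak\* compact set $L$ form a compact set for pointwise convergence on $C(L)$. Since $A-y$ is weak\* closed, the function $\pi\mapsto\pi(A-y)$ is upper semicontinuous on this set. Thus the sets $\{\pi\mid\pi(A-y)\ge1/2\}$, $y\in\Delta$, are closed and have the finite intersection property. This proves (2). Every open subset of $W$ is a countable union of closed balls, which are weak\* closed. Hence $\pi$ is also a Borel measure for the norm topology.

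Next we localise $\pi$. Partition $W$ into countably many Borel sets $P_i$ of diameter at most $\delta$. For each $i$ with $\pi(P_i)>0$, let $\pi_i$ be the normalised restriction of $\pi$ to $P_i$, and put
$$T_i=\{y\in\Delta\mid\pi_i(A-y)\ge1/2\}.$$
By (2), these sets cover $\Delta$. They are closed by Fatou's lemma, because $A$ is closed. By Baire's theorem some $T_i$ has an interior point. Fix this $i$ and a point $q\in P_i$.

The image of $\pi_i$ under $\xi\mapsto q-\xi$ is concentrated on $\Delta$. Lemma 2, applied to $B$, gives $x\in W$ with
$$\pi_i\{\xi\mid x+q-\xi\in B\}>1/2.$$
For each $y\in T_i$ we also have $\pi_i\{\xi\mid\xi+y\in A\}\ge1/2$, so some $\xi$ satisfies both conditions. Adding the two points gives $x+q+y\in A+B$. Hence $x+q+T_i\subset A+B$. ∎

Christensen asked whether, of two non-Haar-null sets, one always has a translate meeting the other in a non-Haar-null set. The answer is negative in every infinite dimensional separable Banach space [13], but it is positive in the present setting.

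**Corollary 1.** *Under the assumptions of Theorem 1, there is $w\in W$ such that $(A+w)\cap B$ is not Haar null.*

**Proof:** Suppose not. The union $B'$ of these intersections, over a countable dense set of $w$, is then Borel and Haar null. By Theorem 1, $(B\setminus B')-A$ contains one of these $w$. So $B\setminus B'$ meets $A+w$, contrary to the definition of $B'$. ∎

We turn to the constructions. A convex cone need not contain its vertex here.

**Definition 4:** A convex cone $C\subset R_+\times W$ is a *gap cone* if

(a) $C+R_+\times\{O\}\subset C$ and $\operatorname{cl}C=R_+\times W$;

(b) the set $S(C)$ of all $w$ with $\{t\mid(t,w)\in C\}=[1,\infty)$ contains a translate of every compact subset of $W$.

**Proposition 1.** *If $W$ is infinite dimensional, there is a gap cone which is a countable union of closed sets.*

**Proof:** By the theorem of Ovsepian and Pełczyński [14], $W$ has a biorthogonal system whose vectors have norm one and span a dense subspace $W_0$, and whose functionals are uniformly bounded. Index it by pairs of positive integers, as $(e_{k,n},f_{k,n})$. For each fixed $k$, $f_{k,n}\to0$ uniformly on compact sets as $n\to\infty$.

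For a positive integer $j$, let $C_j$ consist of all $(t,w)\in R_+\times W$ such that for each $k\ge j$ there is $n$ with
$$\frac{2^{-k}}{j}\le f_{k,n}(w)\le t2^{-k}+j4^{-k},\qquad|f_{k,i}(w)|\le j4^{-k},\quad\forall i>n.\tag{3}$$
We call such an $n$ a witness at level $k$. The sets $C_j$ increase with $j$. Put $C=\bigcup_jC_j$.

To see that $C_j$ is closed, let $(t_m,w_m)\in C_j$ converge to $(t,w)$, and fix $k\ge j$. The functionals $f_{k,n}$ tend to zero uniformly on $\{w_m\}$, so the first inequality in (3) bounds the witnesses. Along a subsequence the witness is constant, and (3) passes to the limit.

Clearly $C$ is stable under multiplication by positive scalars. Let $(t,w),(t',w')\in C_j$ and $k\ge2j$. Let $n,n'$ be witnesses at level $k$, where by symmetry $n\ge n'$. Whether $n=n'$ or $n>n'$, we have
$$-j4^{-k}\le f_{k,n}(w')\le t'2^{-k}+j4^{-k}.$$
Since $2^k\ge2j^2$, it follows that
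$$\frac{2^{-k}}{2j}\le\frac{2^{-k}}j-j4^{-k}\le f_{k,n}(w+w')\le(t+t')2^{-k}+2j4^{-k}.$$
Also $|f_{k,i}(w+w')|\le2j4^{-k}$ for $i>n$. Thus $C_j+C_j\subset C_{2j}$, and $C$ is a convex cone. An element of $W_0$ affects only finitely many levels, so
$$C+R_+\times W_0\subset C.\tag{4}$$

Let $Q\subset W$ be compact. Choose $n_k$ so that $|f_{k,n}|\le4^{-k}$ on $Q$ for all $n\ge n_k$, and put $w_Q=\sum_k2^{-k}e_{k,n_k}$. Every $w\in w_Q+Q$ satisfies
$$|f_{k,n_k}(w)-2^{-k}|\le4^{-k},\qquad|f_{k,i}(w)|\le4^{-k},\quad\forall i>n_k.$$
Hence $(1,w)\in C_2$.

Conversely, suppose that $(t,w)\in C_j$. Take $k\ge j$ so large that $2^{-k}/j>4^{-k}$ and $2^{-k}-4^{-k}>j4^{-k}$. The first inequality excludes a witness larger than $n_k$, and the second excludes a smaller one. So (3) gives
$$2^{-k}-4^{-k}\le t2^{-k}+j4^{-k}.$$
Letting $k\to\infty$ yields $t\ge1$. Together with (4), this proves (b).

In particular $C$ is nonempty, so $O\in\operatorname{cl}C$. Property (a) now follows from (4). ∎

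**Corollary 2.** *Every infinite dimensional separable Banach space contains a dense convex $F_\sigma$ cone which has empty interior and contains a translate of every compact set.*

**Proof:** Let $B=\bigcup_j\{w\mid(j,w)\in C_j\}$, the projection of $C$ on $W$. It is a dense convex $F_\sigma$ cone containing $S(C)$. By (3), $O\notin B$. A dense convex proper subset has empty interior. ∎

One of the closed pieces of $B$ is not Haar null, while $B+B\subset B$. So Theorem 1 fails for norm closed sets in Hilbert space, however many summands are used.

The second construction uses a system of vectors and functionals of the kind introduced by James [8]. The idea of using nonreflexivity to absorb compact sets into closed convex sets is due to Matoušková and Stegall [12].

**Proposition 2.** *If $W$ is not reflexive, there is a gap cone which is a countable union of closed convex sets, and hence of weakly closed sets.*

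**Proof:** Take $\xi\in W^{**}$ with $\operatorname{dist}(\xi,W)>1$ and a dense sequence $(d_n)$ in $W$. We choose $g_n\in W^*$ and $e_n\in W$ inductively. Put $X_n=\operatorname{span}\{d_1,\dots,d_n,e_1,\dots,e_{n-1}\}$. The norm of $\xi$ on $X_n^\perp$ is $\operatorname{dist}(\xi,X_n)>1$. So there is $g_n\in X_n^\perp$ with $\|g_n\|\le1$ and $\xi(g_n)=1$. By Helly's lemma there is $e_n$ with $\|e_n\|\le\|\xi\|+1$ and $g_i(e_n)=1$ for $i\le n$. Thus
$$g_n(e_i)=1\quad(n\le i),\qquad g_n(e_i)=0\quad(n>i).$$
Each element of the dense subspace $W_0=\operatorname{span}\{d_n\}$ is annihilated by all but finitely many $g_n$. Hence $g_n\to0$ uniformly on compact sets.

Define
$$C_j=\{(t,w)\in R_+\times W\mid g_{n+1}(w)\ge0,\ \ g_n(w)^2\le t\,g_{n+1}(w),\ \ \forall n\ge j\}.$$
The set $\{(t,a,b)\mid t,b\ge0,\ a^2\le tb\}$ is a closed convex cone, so the $C_j$ form an increasing sequence of closed convex cones. Their union $C$ contains $R_+\times W_0$ and is stable under increasing $t$. This gives (a).

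For (b), put
$$b_1=\frac14,\qquad b_{i+1}=\frac{i+1}{i}\,b_i^2,\qquad\gamma_i=\frac1{5i}.$$
Then $b_{i+1}\le b_i/2$, and
$$\frac{(1+\gamma_i)^2}{1-\gamma_i}\le1+4\gamma_i\le\frac{i+1}i.\tag{5}$$
Given a compact set $Q$, choose $n_1<n_2<\cdots$ so that $|g_n|\le\gamma_ib_{i+1}$ on $Q$ for all $n\ge n_i$. Put $w_Q=\sum_i(b_i-b_{i+1})e_{n_i}$. Then $g_{n_i}(w_Q)=b_i$, and $g_n(w_Q)=b_{i+1}$ for $n_i<n\le n_{i+1}$. Consequently, for $w\in w_Q+Q$,
$$1-\gamma_i\le\frac{g_n(w)}{g_n(w_Q)}\le1+\gamma_i,\qquad n_i\le n\le n_{i+1}.\tag{6}$$

Write $\rho_n(w)=g_n(w)^2/g_{n+1}(w)$. We have $\rho_{n_i}(w_Q)=i/(i+1)$, and $\rho_n(w_Q)=b_{i+1}\le i/(i+1)$ for $n_i<n<n_{i+1}$. By (5) and (6), $g_n(w)>0$ and $\rho_n(w)\le1$ for all $n\ge n_1$, while $\rho_{n_i}(w)\to1$. So $(t,w)\in C$ if and only if $t\ge1$. ∎

## 4. HAAR NULL SETS AND FARKAS-MINKOWSKI ALTERNATIVE THEOREMS

The two systems studied in [7] are the following.

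**System 1.** $\exists x\in D$ with $-G(x)\cap\operatorname{int}Z_+\ne\emptyset$ and $-H(x)\cap W_+\ne\emptyset$.

**System 2.** $\exists(z^*,w^*)\in U_+^*\setminus\{O\}$ with $\langle G(x),z^*\rangle+\langle H(x),w^*\rangle\ge0$ for all $x\in D$.

A solution of System 2 with $z^*\ne O$ always excludes System 1. The question is whether at least one system must be solvable.

**Theorem 2.** *Let $W$ be reflexive, and let $J$ be nearly semiconvexlike and weakly $\sigma$-closed. If $H(D)+W_+$ is not Haar null, then $\operatorname{int}M_J\ne\emptyset$, and at least one of Systems 1 and 2 has a solution.*

**Proof:** Fix $u\in\operatorname{int}Z_+$ and put $A_n=\{w\mid(nu,w)\in N_J\}$. For each $z\in Z$ we have $nu-z\in Z_+$ for large $n$, so $\bigcup_nA_n=H(D)+W_+$. Each $A_n$ is a countable union of weakly closed sets. Hence some $A_n$ contains a weakly closed set $A$ which is not Haar null.

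By (1), $(nu+\operatorname{int}Z_+)\times A\subset M_J$. By Lemma 1(i) there is $\alpha\in(0,1)$ with
$$(nu+\operatorname{int}Z_+)\times\big(\alpha A+(1-\alpha)A\big)\subset M_J.$$
Theorem 1 shows that the left-hand side has an interior point.

If System 1 has no solution, then $O\notin M_J$. By Lemma 1(ii), $\operatorname{int}M_J$ is convex and dense in $N_J$. Separating it from $O$ gives a nonzero $u^*\in U^*$ which is nonnegative on $N_J$. Since $N_J+U_+\subset N_J$, we have $u^*\in U_+^*$. Thus $u^*$ solves System 2. ∎

The assumption on $H(D)+W_+$ cannot be dropped. With $Z=W=R$, $Z_+=R_+$ and $W_+=\{0\}$, let $D$ be the set of rationals, $G(x)=\{-1\}$ and $H(x)=\{x+\sqrt2\}$. Then neither system is solvable.

**Definition 5:** The space $W$ *has the Haar alternative* for a class of maps if the following holds for all choices of $Z,Z_+,W_+$ and $D$. Whenever $J$ belongs to the class and is nearly semiconvexlike, and $H(D)+W_+$ is not Haar null, at least one of Systems 1 and 2 has a solution.

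**Theorem 3.** *Let $W$ be a separable Banach space.*

(i) *$W$ has the Haar alternative for weakly $\sigma$-closed maps if and only if it is reflexive.*

(ii) *$W$ has the Haar alternative for $\sigma$-closed maps if and only if it is finite dimensional.*

*In each negative case there is a single-valued counterexample with $Z=R$ and $W_+=\{O\}$, in which $J(D)$ is convex and $H(D)$ contains a translate of every compact set.*

**Proof:** Both sufficiency statements follow from Theorem 2. For (ii), note that its proof uses only the sections $A_n\subset W$, and closed subsets of a finite dimensional space are weakly closed.

For necessity, take the gap cone $C$ of Proposition 2 in case (i), and that of Proposition 1 in case (ii). Fix $w_0\in S(C)$, and put
$$Z=R,\quad Z_+=R_+,\quad W_+=\{O\},\quad D=C,$$
$$G(t,w)=\{t-1\},\qquad H(t,w)=\{w-w_0\}.$$
Then $N_J=J(D)=C-(1,w_0)$ is convex, so $J$ is nearly semiconvexlike, and $J$ belongs to the required class. Also $H(D)\supset S(C)-w_0$.

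System 1 asks for $(t,w_0)\in C$ with $t<1$, which is impossible. By property (a), a solution of System 2 would satisfy
$$z^*(t-1)+\langle w-w_0,w^*\rangle\ge0,\qquad\forall(t,w)\in R_+\times W.$$
This forces $w^*=O$, and then $t=0$ forces $z^*=0$. ∎

**Remark 1:** The counterexamples can be given very regular data. The set $D'=\{(j,t,w)\mid j=1,2,\dots,\ (t,w)\in C_j\}$ is closed in $R^2\times W$, and is weakly closed in case (i). Replacing $D$ by $D'$ leaves the image unchanged, and $G,H$ are restrictions of continuous affine maps. Moreover, Dugundji's theorem [6] extends the projection $D'\to C$ to a continuous map of $R^2\times W$ onto the convex set $C$. So the Haar alternative fails even for a continuous single-valued map with convex image, defined on a whole Hilbert space, with $W=\ell^2$.

**Remark 2:** In a reflexive space, no counterexample can have $N_J$ of type $G_\delta$. Indeed, $\operatorname{cl}N_J$ is closed and nearly convex, hence convex. Theorem 2, applied to its inclusion map, shows that $\Omega=\operatorname{int}\operatorname{cl}N_J$ is nonempty. If $N_J$ is a $G_\delta$ set, it is residual in $\Omega$. Let $\alpha$ be a weight for which $M_J$ is nearly convex. For $p\in\Omega$, Baire's theorem gives $q\in N_J$ near $p$ with $(p-\alpha q)/(1-\alpha)\in N_J$. By (1), $\Omega+(u,O)\subset M_J$ for $u\in\operatorname{int}Z_+$, and the separation argument of Theorem 2 applies.

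## 5. WEAK E-MINIMISERS AND OPTIMALITY CONDITIONS

Let $F:D\to2^Y$ have nonempty values. Put $V=Y\times U$, $V_+=Y_+\times U_+$ and $I(x)=F(x)\times G(x)\times H(x)$. The definitions of Section 2 apply to $I$, with $Y\times Z$ in the place of $Z$. For $(z,w)\in U$, consider the problem
$$\mathrm P(z,w):\qquad\min F(x)\quad\text{such that}\quad z\in G(x)+Z_+,\quad w\in H(x)+W_+.$$
Its feasible set $K(z,w)$ is nonempty exactly when $(z,w)\in N_J$. The problem in [7] is $\mathrm P(O,O)$.

**Definition 6:** Let $E\subset Y$ be convex, with $O\in E$. A pair $(x_0,y_0)$ with $x_0\in K(z,w)$ and $y_0\in F(x_0)$ is a *weak E-minimiser* of $\mathrm P(z,w)$ if
$$\big(y_0-F(K(z,w))-E\big)\cap\operatorname{int}Y_+=\emptyset.$$
A *multiplier* for it is a nonzero $(y^*,z^*,w^*)\in V_+^*$ such that
$$\langle F(x)+E,y^*\rangle+\langle G(x)-z,z^*\rangle+\langle H(x)-w,w^*\rangle\ge\langle y_0,y^*\rangle,\qquad\forall x\in D.\tag{7}$$
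The point $(z,w)$ is *exceptional* if, for some such $E$, some weak E-minimiser of $\mathrm P(z,w)$ has no multiplier with $y^*\ne O$.

For $\mathrm P(z,w)$, the constraint qualification of [7, Theorem 3] reads
$$\exists y\in Y\ \text{ such that }\ (y,z,w)\in\operatorname{int}N_I.\tag{8}$$
The next theorem assumes nothing about the size of the image.

**Theorem 4.** *Let $W$ be reflexive, and let $I$ be nearly semiconvexlike and weakly $\sigma$-closed. Then, outside a Haar null subset of $U$, every $(z,w)\in N_J$ satisfies (8) and is not exceptional.*

**Proof:** If $H(D)+W_+$ is Haar null, so is $N_J\subset Z\times(H(D)+W_+)$, and there is nothing to prove. Otherwise Theorem 2 and Lemma 1 show that $\operatorname{int}M_I$ is nonempty, convex and dense in $N_I$. Its projection $\Omega$ on $U$ is open and convex, and $N_J\subset\operatorname{cl}\Omega$. By Lemma 3, $N_J\setminus\Omega$ is Haar null.

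Let $(z,w)\in\Omega$, and choose $y$ with $(y,z,w)\in\operatorname{int}M_I$. Then (8) holds. If $(x_0,y_0)$ is a weak E-minimiser of $\mathrm P(z,w)$, the convex set $(y_0-E)\times\{(z,w)\}$ does not meet $M_I$. Hence there is $v^*=(y^*,z^*,w^*)\in V^*$ with
$$\langle m,v^*\rangle>\langle(y_0-e,z,w),v^*\rangle,\qquad\forall m\in\operatorname{int}M_I,\ \forall e\in E.$$
The choice $m=(y,z,w)$ shows that $y^*\ne O$. By density, the corresponding non-strict inequality holds for all $m\in N_I$. This gives both $v^*\in V_+^*$ and (7). ∎

**Theorem 5.** *Let $W$ be a separable Banach space, and let $Y$, $Z$, $D$ and the cones vary.*

(i) *The exceptional set is Haar null for every nearly semiconvexlike, weakly $\sigma$-closed map $I$ if and only if $W$ is reflexive.*

(ii) *The exceptional set is Haar null for every nearly semiconvexlike, $\sigma$-closed map $I$ if and only if $W$ is finite dimensional.*

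*In each negative case there is a single-valued example with $Y=Z=R$, $E=\{0\}$ and $I(D)$ convex, in which the right-hand sides that have a minimiser without any multiplier include a translate of every compact subset of $U$.*

**Proof:** Sufficiency in (i) is Theorem 4. In (ii) the same proof applies, since Theorem 2 holds for $\sigma$-closed maps when $W$ is finite dimensional.

For necessity, choose $C$ as in the proof of Theorem 3. Put $Y_+=Z_+=R_+$, $W_+=\{O\}$, $D=C$, and
$$F(t,v)=\{t\},\qquad G(t,v)=\{0\},\qquad H(t,v)=\{v\}.$$
Then $I(D)$ is convex and $N_I=\{(t,z,v)\mid(t,v)\in C,\ z\ge0\}$. So $I$ is nearly semiconvexlike and belongs to the required class.

Let $z>0$ and $w\in S(C)$. The problem $\mathrm P(z,w)$ has minimum value $y_0=1$, attained at $x_0=(1,w)$. By property (a), inequality (7) would imply
$$y^*t-z^*z+\langle v-w,w^*\rangle\ge y^*,\qquad\forall(t,v)\in R_+\times W.$$
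Thus $w^*=O$. Taking $t=0$ gives $y^*+z^*z\le0$, so $y^*=z^*=0$. There is therefore no multiplier, even with $y^*=0$. Finally, by property (b), the set $(0,\infty)\times S(C)$ contains a translate of every compact subset of $R\times W$. ∎
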